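\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dpt}{\operatorname{depth}}

\title{Sharp Approximation Rates for Deep Calibration\\ of Stochastic Volatility Models}
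\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a deep neural network (DNN) must be to approximate option prices on $d$ assets, as functions of initial values, model parameters and payoff parameters, up to an error $\eps$. For Lipschitz models Biagini, Gonon and Walter obtained a size polynomial in $d$ and $\eps^{-1}$, with an exponent of at least $4$ in $\eps^{-1}$. Under their assumptions we lower the exponent and prove a weighted uniform error bound. If coefficients and payoff are themselves DNNs, our exponent is $2$, which is optimal for the product of size and depth. For non-degenerate noise we go further. If coefficients and payoff can be approximated to accuracy $\delta$ with sizes of order $\delta^{-a}$ and $\delta^{-q}$, then the price can be approximated with exponent $\max\{2,a,q\}$, up to an arbitrarily small loss, and local H\"older continuity suffices. This is optimal among networks of any depth when $\max\{a,q\}\ge2$. As an application we obtain the exponent $2$ for a multi-asset Heston model without truncation.
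\end{abstract}

{\small\textbf{\textit{Keywords:}} deep neural network, stochastic volatility, calibration, expression rate, curse of dimensionality, multilevel Monte Carlo, lower bounds

\textbf{\textit{MSC2020 classification:}} 60H35, 68T07, 91G60}

\section{Introduction}
In this paper we improve the main theorem of Biagini, Gonon and Walter \cite[Theorem 2.1]{BGW} on the approximation of pricing functions by deep neural networks (DNNs), and we identify two regimes in which the improved rates are optimal.

Calibrating a model means evaluating its prices at many parameter values. In the two-step approach to deep calibration \cite{BS,HMT}, a DNN is first fitted to the pricing function and then takes its place in the optimisation. The cost of each evaluation is governed by the size of that network, so one wants to know how the size depends on the number of assets and on the accuracy.

More precisely, let $X$ be a $d$-dimensional price process with variance process $V$, initial values $x,v$ and model parameters $\theta$. The function of interest is $U(x,v,\theta,K)=\E[\varphi(X_\tau,K)]$, where $\tau$ is a bounded stopping time and $K$ a payoff parameter. Suppose that DNNs of size about $\delta^{-a}$ approximate the coefficients to accuracy $\delta$, and that DNNs of size about $\delta^{-q}$ and Lipschitz constant about $\delta^{-l}$ do the same for the payoff. In \cite{BGW} these exponents are linked by $a=2q/(2l+1)$, and the coefficients are Lipschitz uniformly in $d$. It is shown there that an $L^2$-error $\eps$ is attained with size $\mathfrak C d^{\mathfrak p}\eps^{-\mathfrak q}$. The construction gives $\mathfrak q=4+8l+2q$, see Remark \ref{rem:compare}.

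We start with the same class of models. Theorem \ref{thm:lip} gives the exponent $\max\{(1+l)(2+a),q\}$, together with a depth bound and a version that holds at every input. For $a=q=l=0$ the exponent drops from $4$ to $2$, and Proposition \ref{prop:two} shows that it cannot drop further for the product of size and depth. The sum $2+a$ arises because an accurate coefficient network is evaluated about $\eps^{-2}$ times. Our main result, Theorem \ref{thm:main}, avoids this for non-degenerate noise and a fixed maturity. The exponent becomes
\[
\max\{2,a,q\},
\]
up to an arbitrarily small loss if the coefficients are unbounded. So above the Monte Carlo exponent $2$, the price is no harder to approximate than the data of the model. Proposition \ref{prop:a} shows that in general it is no easier. Theorem \ref{thm:main} needs only local H\"older continuity, with constants that may grow polynomially in $d$. It therefore covers the cross-correlated Heston model, for which \cite{BGW} gives a rate only after stopping the process.

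Turning a Monte Carlo estimator into a network goes back to \cite{GHJW} and was developed in \cite{GS,RZ}, among others. Uniform bounds for heat equations are in \cite{GGJKS}. Theorem \ref{thm:lip} combines known tools: multilevel Monte Carlo \cite{Giles,Heinrich}, Picard iteration in parallel over time as in \cite{SL}, and the Vapnik--Chervonenkis inequality. The closest predecessor of Theorem \ref{thm:main} that we know is due to Jacot \cite{Jacot}, who simulates an SDE at cost $\eps^{-\max\{2,a\}}$, up to a logarithm, when the \emph{drift} is expensive and the noise does not depend on the state. His randomisation does not carry over to the diffusion coefficient, where it would change the quadratic variation.

We use rejection sampling instead. For diffusions this was developed in \cite{BR,BZ}, and Blanchet, Jin and Liu \cite{BJL} recently obtained exact samplers of finite expected cost for uniformly elliptic $C^1$ coefficients. Our weights are of the parametrix type of \cite{BK,HTT}, and truncated weights are used for high-accuracy sampling in \cite{CCDR}. A fast sampler does not by itself give our result, since running it $\eps^{-2}$ times with $\eps$-accurate coefficients again costs $\eps^{-2-a}$. The essential point is to generate the whole trajectory with coarse networks, so that the accurate networks enter only through a bounded likelihood ratio which is Lipschitz in their outputs. A change of measure of this kind was used by Xia and Giles \cite{XG} to couple thinned jump processes.

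Some questions remain open. We do not know the optimal exponent for degenerate noise when $a>0$, nor whether the term $2$ is needed in Theorem \ref{thm:main}. We do not optimise the power of $d$, and we do not treat rough models.

Section \ref{sec:lip} deals with Lipschitz models, Section \ref{sec:ell} with non-degenerate models, and Section \ref{sec:heston} with the Heston model. Appendix \ref{app} collects the facts about DNNs that we use.

\section{Deep Calibration for Lipschitz Models with Possibly Degenerate Noise}\label{sec:lip}
Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\Q)$ satisfying the usual conditions, with a standard $2r$-dimensional $\mathbb F$-Brownian motion $W$. Put $D=2d$ and $\bar d=\max(d,r)$. We combine prices and variances into the $\R^D$-valued process $Z=(X,V)$, given by
\begin{equation}\label{sde}
\mathrm dZ_t=b^\theta(Z_t)\dd t+\Sigma^\theta(Z_t)\dd W_t,\qquad Z_0=z_0=(x,v),
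\end{equation}
where $\theta$ lies in a parameter set $\Theta$. The input of the network is $y=(z_0,\theta,K)\in\R^N$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the norm of $L^2(\Q)$, and $\langle y\rangle=1+|y|$. The constants $C,p\ge1$ and $a,q,l\ge0$ below do not depend on $d,r,\theta,\delta$, and $N\le C\bar d$.

\begin{assumption}[Structure]\label{as:lip}
The maps $b^\theta$ and $\Sigma^\theta$ are $C$-Lipschitz, and $|b^\theta(0)|+|\Sigma^\theta(0)|\le C\bar d^p$.
\end{assumption}

\begin{assumption}[DNN approximation of the data]\label{as:data}
For every $\delta\in(0,1]$ there are DNNs $b_\delta,\Sigma_\delta$ of size at most $C\bar d^p\delta^{-a}$, and a DNN $\varphi_\delta$ of size at most $C\bar d^p\delta^{-q}$ and Lipschitz constant at most $C\bar d^p\delta^{-l}$, such that for all arguments
\begin{align*}
|b_\delta(z,\theta)-b^\theta(z)|+|\Sigma_\delta(z,\theta)-\Sigma^\theta(z)|&\le\delta(1+|z|+|\theta|),\\
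|\varphi_\delta(x,K)-\varphi(x,K)|&\le\delta(1+|x|+|K|).
\end{align*}
\end{assumption}

\begin{remark}\label{rem:compare}
Assumptions 2.1--2.3 of \cite{BGW} imply ours with $a=2q/(2l+1)$. To see this, absorb the fixed correlation matrix into $\Sigma$, merge the networks for its columns, and rescale $\delta$. This changes only $C$ and $p$. The proof of \cite[Theorem 2.1]{BGW} reports the exponent $4+4l+q$, but it bounds the \emph{squared} error by the target accuracy. Bounding the error itself with the same estimate gives $4+8l+2q$. Both values equal $4$ if $q=l=0$.
\end{remark}

In this section $c$ denotes constants depending only on $T,C,p,a,q,l$, and $P$ denotes bounds of the form $c\bar d^c$. Both may change from line to line.

\subsection{Discrete-time approximation of the system}
To keep the networks shallow, we solve the Euler equations by Picard iteration.

\begin{lemma}\label{lem:picard}
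Suppose Assumptions \ref{as:lip} and \ref{as:data} hold. For each stopping time $\tau\le T$ and $\delta\in(0,1]$ there is a DNN $Z^\delta$, with deterministic architecture and weights depending on $(W,\tau)$, such that for all $y$
\[
\|Z^\delta(y)-Z_\tau\|_2\le P\delta\langle y\rangle,\quad
\size(Z^\delta)\le P\delta^{-2-a}\log^2(2/\delta),\quad
\dpt(Z^\delta)\le P\delta^{-a}\log^2(2/\delta).
\]
\end{lemma}

\begin{proof}
Take a uniform grid with $n=\lceil\delta^{-2}\rceil$ steps and let $\lfloor s\rfloor$ be the last grid point not exceeding $s$. Doob's and Gronwall's inequalities give $\E\sup_{t\le T}|Z_t|^2\le P\langle y\rangle^2$ and $\E|Z_s-Z_{\lfloor s\rfloor}|^2\le P\delta^2\langle y\rangle^2$. Set $Z^{(0)}_t=z_0$ and
\[
Z^{(k+1)}_t=z_0+\int_0^tb_\delta(Z^{(k)}_{\lfloor s\rfloor},\theta)\dd s+\int_0^t\Sigma_\delta(Z^{(k)}_{\lfloor s\rfloor},\theta)\dd W_s .
\]
The integrands differ from those in \eqref{sde} by at most $(C+1)|Z_s-Z^{(k)}_{\lfloor s\rfloor}|+\delta(1+|Z_s|+|\theta|)$. Hence $e_k(t)=\E\sup_{s\le t}|Z_s-Z_s^{(k)}|^2$ satisfies $e_{k+1}(t)\le c\int_0^te_k(s)\dd s+P\delta^2\langle y\rangle^2$, and by induction
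\[
e_k(T)\le P\langle y\rangle^2\big(\delta^2+(cT)^k/k!\big).
\]
So $Z^\delta=Z^{(k)}_\tau$ has the required accuracy for some $k\le c\log(2/\delta)$.

For fixed $\omega$, one iteration applies $n$ copies of $(b_\delta,\Sigma_\delta)$ in parallel, multiplies their outputs by the fixed increments of time and of $W$, and forms all partial sums. By repeated doubling, the partial sums need $\lceil\log_2n\rceil$ layers of size at most $cDn$. In the last iteration we use the increments stopped at $\tau(\omega)$. Carrying $y$ along and concatenating the $k$ iterations gives the bounds on size and depth.
\end{proof}

\subsection{DNN approximation of the pricing function}
We use the multilevel estimator of \cite{Giles,Heinrich} in the following form.

\begin{lemma}\label{lem:ml}
Let $F,F_0,\dots,F_k$ be random variables with $\|F\|_2\le\mathcal W$ and $\|F_j-F\|_2\le2^{-j}\mathcal W$, and put $F_{-1}=0$. For each $j\in\{0,\dots,k\}$ average $M_j=(k+1)4^{k-j}$ copies of $F_j-F_{j-1}$, all copies being independent, and let $\Phi$ be the sum of these averages. Then
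\[
\|\Phi-\E F\|_2\le4\cdot2^{-k}\mathcal W,\qquad
\sum_{j=0}^kM_j2^{js}\le(k+1)^22^{k\max\{2,s\}}\quad(s\ge0).
\]
\end{lemma}

\begin{proof}
The bias is at most $2^{-k}\mathcal W$. Since $\|F_j-F_{j-1}\|_2\le3\cdot2^{-j}\mathcal W$, the variance is at most $9\cdot4^{-k}\mathcal W^2$. The second bound holds term by term.
\end{proof}

\begin{theorem}\label{thm:lip}
Suppose Assumptions \ref{as:lip} and \ref{as:data} hold, and put
\[
\mathfrak q=\max\{(1+l)(2+a),q\},\qquad\mathfrak r=\max\{(1+l)a,q\}.
\]
There are $\mathfrak C,\mathfrak p$, depending only on $T,C,p,a,q,l$, with the following property. Let $\tau\le T$ be a stopping time, $U^\tau(y)=\E[\varphi(X_\tau,K)]$, $\eps\in(0,1/2)$ and $\Pi=\mathfrak C(\bar d\log(1/\eps))^{\mathfrak p}$.
\begin{itemize}
\item[(i)] For every probability measure $\mu$ on the inputs with $\int|y|^2\mu(\mathrm dy)\le C\bar d^p$ there is a DNN $U_\eps$ with
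\[
\|U^\tau-U_\eps\|_{L^2(\mu)}<\eps,\qquad\size(U_\eps)\le\Pi\eps^{-\mathfrak q},\qquad\dpt(U_\eps)\le\Pi\eps^{-\mathfrak r}.
\]
\item[(ii)] There is a DNN $\tilde U_\eps$ of size at most $\Pi\eps^{-\mathfrak q-\mathfrak r}$ with $|U^\tau(y)-\tilde U_\eps(y)|\le\eps\langle y\rangle$ for every input $y$.
\end{itemize}
\end{theorem}

\begin{proof}
After subtracting a constant we may assume $\varphi(0,0)=0$. Assumption \ref{as:data} with $\delta=1$ then gives $|\varphi(x,K)|\le P(1+|x|+|K|)$. Put $F=\varphi(X_\tau,K)$ and $F_j=\varphi_{2^{-j}}(X^{\delta_j},K)$, where $\delta_j=2^{-j(1+l)}$ and $X^\delta$ is the price component of $Z^\delta$. By Lemma \ref{lem:picard}, the hypotheses of Lemma \ref{lem:ml} hold with $\mathcal W=P\langle y\rangle$. Moreover $F_j$ is a random DNN of size at most $P(j+1)^22^{j\mathfrak q}$ and depth at most $P(j+1)^22^{j\mathfrak r}$.

Choose $k$ minimal with $4P2^{-k}\le\eps/8$. We first add the networks of equal depth, and then extend the resulting scalars by identity layers. This gives a random DNN $\Phi$ with
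\begin{equation}\label{rmse}
\|\Phi(y)-U^\tau(y)\|_2\le\eps\langle y\rangle/8,
\end{equation}
whose size and depth have deterministic bounds $S\le\Pi\eps^{-\mathfrak q}$ and $L\le\Pi\eps^{-\mathfrak r}$. Replacing $\eps$ by $\eps/P$, integrating and using Fubini's theorem, we find a realisation that satisfies (i).

For (ii), take independent copies $\Phi_1,\dots,\Phi_m$ with $m$ odd. Any $n$ affine functions on $\R^{N+1}$ produce at most $(n+1)^{N+1}$ patterns of positivity. Once the patterns of the earlier layers are fixed, the preactivations of the next layer are affine in $y$. Hence, for any realisations, the vector $(\one\{\Phi_i(y)>t\})_{i\le m}$ takes at most $(mS+1)^{(N+1)L}$ values as $(y,t)$ varies. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, outside an event of probability $8(mS+1)^{(N+1)L}e^{-m/2048}$ we have
\begin{equation}\label{vc}
\frac1m\#\{i:\Phi_i(y)>t\}\le\Q(\Phi(y)>t)+\frac18\qquad\text{for all rational }(y,t).
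\end{equation}
The same holds for $-\Phi$. So both statements hold for some realisation with $m\le cNL\log(NLS)$.

Given an input $y$, choose a rational $t$ strictly between $U^\tau(y)+\eps\langle y\rangle/2$ and $U^\tau(y)+\eps\langle y\rangle$, and apply \eqref{vc} along rational points tending to $y$. By continuity of the networks, Fatou's lemma and \eqref{rmse}, the fraction of indices with $\Phi_i(y)>t$ is at most $\Q(\Phi(y)\ge t)+1/8\le3/16$. The same bound holds for downward deviations, so the median of the $\Phi_i(y)$ is within $\eps\langle y\rangle$ of $U^\tau(y)$. A sorting network computes the median with size $cm^2$. Since $\mathfrak r\le\mathfrak q$, (ii) follows after enlarging $\mathfrak C$ and $\mathfrak p$.
\end{proof}

\subsection{Optimality of the exponent}
Both of our lower bounds rest on a standard counting argument.

\begin{lemma}\label{lem:count}
Let $\mu$ be uniform on $m$ points of $\R^N$. Suppose that at least $2^{m/8}$ functions with values in $[-B,B]$ are pairwise at least $4\eps$ apart in $L^2(\mu)$, and that each is within $\eps$ of a DNN of size at most $S\ge2$ and depth at most $L$. Then, with an absolute constant $c$,
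\[
m\le c\,S\min(S,L)\log^2\big(SmN(1+B/\eps)\big).
\]
\end{lemma}

\begin{proof}
Delete all neurons without a nonzero incoming weight or bias, and replace constant networks by a single bias. The networks then have at most $\min(S,L)$ affine layers and belong to at most $(S+N)^{cS}$ architectures with at most $S$ parameters. Each architecture has pseudo-dimension at most $v=cS\min(S,L)\log S$ by \cite{BHLM}. After clipping to $[-B,B]$, the networks are still pairwise at least $2\eps$ apart. They are therefore distinguished by comparing their values at the $m$ points with the multiples of $\eps$ in $[-B,B]$. By Sauer's lemma,
\[
2^{m/8}\le(S+N)^{cS}\big(1+m(1+2B/\eps)\big)^v.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:two}
There is a family of models and payoffs, indexed by $d=r$ and satisfying Assumptions \ref{as:lip} and \ref{as:data} with $a=q=l=0$, and there is $c_0>0$, such that the following holds. For all large $d$ and $\eps=c_02^{-d/2}$ there are $\tau$ and $\mu$ as in Theorem \ref{thm:lip} for which every DNN $\Phi$ with $\|U^\tau-\Phi\|_{L^2(\mu)}\le\eps$ satisfies
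\[
\size(\Phi)\dpt(\Phi)\ge\frac{\eps^{-2}}{c\log^2(1/\eps)}.
\]
\end{proposition}

\begin{proof}
Let $X=x+(W^1,\dots,W^d)$, let $V$ be constant, and put $m=2^d$. Under $\mu$, let $K$ be uniform on $\{0,1\}^d$ and let all other inputs vanish. Define
\[
g(x)=\min\big(1,d\min_i|x_i|\big),\qquad u_0=0,\qquad u_i=\big|u_{i-1}-\min(g(x),d\,x_i^+,K_i)\big|,
\]
and $\varphi(x,K)=g(x)-2u_d$. This is a DNN whose size and Lipschitz constant are polynomial in $d$. For $K\in\{0,1\}^d$ it equals $g(x)(-1)^{\iota(x)\cdot K}$, where $\iota_i(x)=\one\{x_i>0\}$.

For $I\subseteq\{0,1\}^d$ let $\tau_I=T/2$ if $\iota(W^1_{T/2},\dots,W^d_{T/2})\in I$. Otherwise let $\tau_I$ be the first time after $T/2$ at which one of $W^1,\dots,W^d$ vanishes, capped at $T$. By the arcsine law, no such zero occurs with probability $1/m$. As signs and moduli of centred Gaussians are independent, on the support of $\mu$ we get
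\[
\Big|U^{\tau_I}-\frac{\bar g}m\sum_{\iota\in I}(-1)^{\iota\cdot K}\Big|\le\frac1m,\qquad\bar g=\E[g(X_{T/2})].
\]
A union bound shows that $\bar g\ge16c_0$ for some $c_0>0$ depending only on $T$. By the Gilbert--Varshamov bound there are at least $2^{m/8}$ sets $I$ whose pairwise symmetric differences have at least $m/8$ elements. By Parseval's identity their prices are at distance at least $\bar g/\sqrt{8m}-2/m\ge4\eps$ for large $d$. If all of them had approximations with product of size and depth at most $R\le m$, then $2^{m/8}/m^2$ of these would share the same size and depth. The count in the proof of Lemma \ref{lem:count}, with $B=1$, then gives $m\le cRd^2$.
\end{proof}

Here $d$ is of order $\log(1/\eps)$, so polynomial factors in $d$ do not affect the exponent. For $a=q=l=0$ we have $\mathfrak q=2$ and $\mathfrak r=0$. Thus Theorem \ref{thm:lip}(i) has the optimal exponent for the product of size and depth.

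\section{Deep Calibration for Non-degenerate Models with H\"older Coefficients}\label{sec:ell}
We now drop the assumptions of Section \ref{sec:lip}. Let $\cY\subseteq\R^N$ be a Borel set of inputs. For $y=(z_0,\theta,K)\in\cY$, let $Z$ be a continuous adapted process started at $z_0$ such that $Z-\int b(Z)\dd t$ is a local martingale with covariation $\int A(Z)\dd t$. The Borel coefficients $A,b$ depend on $\theta$, and the Borel payoff $\varphi$ depends on $K$. We suppress these arguments, and assume that $U(y)=\E[\varphi(Z_T)]$ is Borel.

Fix $\alpha\in(0,1]$, $p,a,q\ge0$ and $\eps\in(0,1/2)$. All other constants of the model are bounded through a single integer
\[
\Lambda\ge\max\{N,\ 8\log(1/\eps),\ |\log T|,\ \Lambda_0\},
\]
where $\Lambda_0$ is sufficiently large in terms of $\alpha,p,a,q$. One should think of $\Lambda$ as a polynomial in $d$ and $\log(1/\eps)$. Up to the end of the proof of Theorem \ref{thm:main}, $c$ depends only on $\alpha,p,a,q$. We write $\|f\|_\alpha$ for the supremum norm plus the $\alpha$-H\"older seminorm.

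Regularity is measured in the local geometry of the noise, on a time scale $\varrho$ that may depend on the state.

\begin{assumption}[Local structure]\label{as:loc}
For each $y\in\cY$ there are a Borel set $\cO\subseteq\R^D$ and a Borel function $\varrho:\cO\to[e^{-\Lambda},1]$ with the following properties.
\begin{itemize}
\item[(i)] For $z\in\cO$ we have $e^{-\Lambda}I\le A(z)\le e^\Lambda I$. With $R_z=(\varrho(z)A(z))^{1/2}$, the functions
\begin{equation}\label{resc}
A_z(u)=\varrho(z)R_z^{-1}A(z+R_zu)R_z^{-1},\qquad b_z(u)=\varrho(z)R_z^{-1}b(z+R_zu)
\end{equation}
satisfy $\|A_z\|_\alpha+\|b_z\|_\alpha\le\Lambda$ on $\{|u|\le1\}$. Moreover $\varrho(z+R_zu)\le\Lambda\varrho(z)$ whenever $|u|\le1$ and $z+R_zu\in\cO$.
\item[(ii)] With probability at least $1-\zeta$, where $\zeta=(\eps/\Lambda)^4$, the process $Z$ stays in $\cO$ on $[0,T]$ and $\int_0^T\varrho(Z_t)^{-1}\dd t\le\Lambda$.
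\end{itemize}
\end{assumption}

For bounded, uniformly elliptic H\"older coefficients one can take $\cO=\R^D$ and $\varrho$ constant. The next assumption is phrased for \emph{programs}, which are sequences of DNNs and threshold gates (Appendix \ref{app}). A DNN of size $S$ is a program of cost $S+1$.

\begin{assumption}[Approximation of the data]\label{as:prog}
There are a program $\hat\varrho$ of cost at most $\Lambda^p$ and, for each $\delta\in[e^{-\Lambda},1]$, programs $A_\delta,b_\delta$ of cost at most $\Lambda^p\delta^{-a}$ and a program $\varphi_\delta$ of cost at most $\Lambda^p\delta^{-q}$. All take $(z,\theta,K)$ as input and have at most $\Lambda^p$ registers. For each $y\in\cY$ they satisfy the following.
\begin{itemize}
\item[(i)] $\varrho/2\le\hat\varrho\le\varrho$ on $\cO$.
\item[(ii)] For $z\in\cO$ and $|u|\le1$, replacing $A(z+R_zu)$ and $b(z+R_zu)$ in \eqref{resc} by the values of $A_\delta$ and $b_\delta$ changes $A_z(u)$ and $b_z(u)$ by at most $\delta$ in total.
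\item[(iii)] There is a Borel function $\Psi\ge|\varphi|$ with $\E[\Psi(Z_T)^2]\le\Lambda$ and $|\varphi-\varphi_\delta|\le\delta\Psi$ on $\cO$.
\end{itemize}
\end{assumption}

\subsection{Approximation of a single time step}
Over a short step, the rescaled process is a small perturbation of Brownian motion. We represent its law by a weight close to $1$ that is a \emph{polynomial} in finitely many values of the coefficients. Put
\[
\kappa=\Lambda^{-6},\qquad\gamma=e^{-\Lambda^2},\qquad\eta=e^{-\Lambda^3}.
\]
Let $E$ be a symmetric matrix field and $\beta$ a vector field on $\R^D$ with $\|E\|_\alpha+\|\beta\|_\alpha\le\kappa$. Let $Y$ be the diffusion started at $0$ with covariance $I+E$ and drift $\beta$. Its martingale problem is well posed, since the coefficients are bounded, continuous and uniformly elliptic \cite[Theorem 7.2.1]{SV}. The exponential martingale inequality, applied to each coordinate, gives
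\begin{equation}\label{exit}
\Q\Big(\sup_{t\le1}|Y_t|\ge\Lambda^2\Big)\le e^{-\Lambda}.
\end{equation}
Write $G_tg(u)=\E[g(u+\sqrt t\,\xi)]$ for a standard Gaussian vector $\xi$. The first lemma is a version of the freezing argument of \cite{DR,FP} with explicit dependence on the dimension.

\begin{lemma}\label{lem:smooth}
For continuous $\psi$ with $|\psi|\le1$ we have $|\E[(\psi-G_\gamma\psi)(Y_1)]|\le20D\gamma^{\alpha/4}/\alpha$.
\end{lemma}

\begin{proof}
The function $\psi_t=\Delta G_t\psi$ is bounded by $2D/t$. Since $\psi_t=G_{t/2}\psi_{t/2}$, it is Lipschitz with constant $6Dt^{-3/2}$. Write $\mathrm dY=\beta(Y)\dd t+\sigma(Y)\dd\tilde W$ with $\sigma=(I+E)^{1/2}$, whose H\"older seminorm is at most $\kappa$. For $h\le1$ put $Y'=Y_{1-h}+\sigma(Y_{1-h})(\tilde W_1-\tilde W_{1-h})$. Since $\E|Y_s-Y_{1-h}|^2\le5Dh$ for $s\in[1-h,1]$, It\^o's isometry gives
\[
\E|Y_1-Y'|\le\kappa h+\kappa\sqrt h\,(5Dh)^{\alpha/2}\le h^{(1+\alpha)/2}.
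\]
Given the past up to time $1-h$, the vector $Y'$ is Gaussian with covariance at least $hI/2$. So $\E\psi_t(Y')$ is an average of values of $\psi_{t+h/2}$, and is at most $4D/h$ in modulus. The choice $h=t^{3/(3+\alpha)}$ yields $|\E\psi_t(Y_1)|\le10Dt^{-3/(3+\alpha)}$. Now take expectations in $G_\gamma\psi-G_s\psi=\frac12\int_s^\gamma\psi_t\dd t$ and let $s\downarrow0$.
\end{proof}

Let $B$ be a standard Brownian motion in $\R^D$. Independently of $B$, let $r_1,\dots,r_{\Lambda-1}$ be i.i.d.\ with density $1/(\Lambda^3r)$ on $[\eta,1]$. Put $s_i=1-r_1-\dots-r_i$ and, as long as $s_i\ge0$, $\xi_i=(B_{s_{i-1}}-B_{s_i})/\sqrt{r_i}$. Define
\begin{align}
H(u,r,\xi)&=\tfrac12\operatorname{tr}\big(E(u)(\xi\xi^\top-I)\big)+\sqrt r\,\beta(u)\cdot\xi,\notag\\
\bar w&=\sum_{k=0}^{\Lambda-1}\one\{s_k\ge0\}\prod_{i=1}^k\Lambda^3H(B_{s_i},r_i,\xi_i).\label{weight}
\end{align}
Let $\mathcal G$ be the event that $|\xi_i|\le\Lambda$ and $|B_{s_i}|\le\Lambda$ for all $i\ge1$ with $s_i\ge0$. Set $w=\bar w$ on $\mathcal G$ and $w=1$ otherwise.

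\begin{proposition}\label{prop:step}
We have $2/3\le w\le4/3$, and for every Borel function $\psi$ with $|\psi|\le1$,
\[
\big|\E[\psi(Y_1)]-\E[w\,\psi(B_{1+\gamma})]\big|\le e^{-\Lambda}.
\]
If at each point the values of $E$ and $\beta$ used in \eqref{weight} are changed by at most $4\delta$ in total, where $\delta\le\kappa$, then $w$ changes by at most $32\Lambda^5\delta$.
\end{proposition}

\begin{proof}
The function $H$ is linear in $(E,\beta)$, and for $r\le1$
\begin{equation}\label{Hbound}
|H(u,r,\xi)|\le(|E(u)|+|\beta(u)|)(|\xi|^2+2D).
\end{equation}
On $\mathcal G$ each factor in \eqref{weight} is therefore at most $2/\Lambda$ in modulus, which gives the range of $w$. The perturbation changes each factor by at most $8\Lambda^5\delta$ and leaves it below $1/2$ in modulus. As $\sum_kk2^{1-k}=4$, the last claim follows.

For the remaining claim we may take $\psi$ continuous. Put $f=G_\gamma\psi$, so that $\|f\|_\infty\le1$ and $\|f\|_\alpha\le3\gamma^{-1/2}$. Let $\cK g=\frac12\operatorname{tr}(E\nabla^2g)+\beta\cdot\nabla g$. Gaussian integration by parts gives
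\begin{equation}\label{ibp}
\cK G_rg(u)=r^{-1}\E[H(u,r,\xi)g(u+\sqrt r\,\xi)].
\end{equation}
By \eqref{Hbound}, the operator $\cK G_r$ has norm at most $3\kappa D/r$, both for $\|\cdot\|_\infty$ and for $\|\cdot\|_\alpha$. Since $\E H(u,r,\xi)=0$, we may subtract $g(u)$ inside \eqref{ibp}, and obtain also $\|\cK G_rg\|_\infty\le r^{\alpha/2-1}\|g\|_\alpha$. It\^o's formula for $G_{s-t}g(Y_t)$ and the limit $t\uparrow s$ now yield
\begin{equation}\label{duhamel}
\E g(Y_s)=G_sg(0)+\int_0^s\E[\cK G_rg(Y_{s-r})]\dd r .
\end{equation}
The range $r<\eta$ contributes at most $(2/\alpha)\eta^{\alpha/2}\|g\|_\alpha$.

Treating the $r_i$ as variables, put $f_0=f$, $f_k=\cK G_{r_k}f_{k-1}$ and $\mathcal D_k=\{r_1,\dots,r_k\ge\eta,\ s_k\ge0\}$. With $\vartheta=3\kappa D\Lambda^3\le3\Lambda^{-2}$, we have $\int_{\mathcal D_k}\|f_k\|\dd r\le\vartheta^k\|f\|$ in both norms. Apply \eqref{duhamel} successively to $f_0,\dots,f_{\Lambda-1}$ and discard the range $r<\eta$ each time. This gives
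\[
\Big|\E f(Y_1)-\sum_{k=0}^{\Lambda-1}\int_{\mathcal D_k}G_{s_k}f_k(0)\dd r\Big|\le\vartheta^\Lambda+\frac{12}\alpha\eta^{\alpha/2}\gamma^{-1/2}.
\]
By \eqref{ibp} and the independence of Brownian increments, the sum equals $\E[\bar wf(B_1)]=\E[\bar w\psi(B_{1+\gamma})]$.

Given the $r_i$, the $\xi_i$ are independent standard Gaussians. By \eqref{Hbound}, the $k$-th term of $\bar w$ thus has $L^2$-norm at most $(4\kappa D\Lambda^3)^k\le2^{-k}$. Hence
\[
\E|\bar w-w|\le\|\bar w-1\|_2\,\Q(\mathcal G^c)^{1/2}\le\big(2\Lambda\,2^{D/2}e^{-\Lambda^2/4}\big)^{1/2}.
\]
These errors and that of Lemma \ref{lem:smooth} add up to at most $e^{-\Lambda}$ for $\Lambda\ge\Lambda_0$.
\end{proof}

\subsection{Discrete-time approximation of the system}
Fix $y\in\cY$, suppose Assumptions \ref{as:loc} and \ref{as:prog} hold, and put
\[
h_0=\Lambda^{-\lceil20/\alpha\rceil},\qquad n=3\Lambda^2/h_0,\qquad J=6n,\qquad\delta_*=1/(J\Lambda^6).
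\]
We construct a chain of states $(s,z)\in[0,T]\times\R^D$ that uses the coefficients only at the coarse accuracy $\delta_*$. A state is \emph{terminal} if $s=T$, and \emph{regular} if $z\in\cO$ and $T-s\ge e^{-2\Lambda}$. After clipping $\hat\varrho$ to $[0,1]$, define the step length
\[
t=t(s,z)=\begin{cases}T-s&\text{if }T-s\le2h_0\hat\varrho(z),\\ h_0\hat\varrho(z)&\text{otherwise.}\end{cases}
\]
At a regular state, $e^{-2\Lambda}\le t\le2h_0\varrho(z)$, and $T-s-t$ is either zero or at least $e^{-2\Lambda}$.

Let $\Gamma=\Gamma(s,z)$ be the Cholesky factor of the symmetric part of $tA_{\delta_*}(z)$, computed by a program to accuracy $e^{-\Lambda^2}$. At terminal states we set $\Gamma=0$. At other irregular states the program returns some bounded matrix, whose value is irrelevant. At a regular state define
\begin{equation}\label{Ebeta}
E(u)=t\Gamma^{-1}A(z+\Gamma u)\Gamma^{-\top}-I,\qquad\beta(u)=t\Gamma^{-1}b(z+\Gamma u),\qquad|u|\le\Lambda^2,
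\end{equation}
and extend both fields to $\R^D$ by projection onto this ball.

\begin{lemma}\label{lem:resc}
At a regular state, $\|E\|_\alpha+\|\beta\|_\alpha\le\kappa$, and $|R_z^{-1}\Gamma u|\le1$ for $|u|\le\Lambda^2$. Using $A_\delta,b_\delta$ in place of $A,b$ in \eqref{Ebeta} changes $E(u)$ and $\beta(u)$ by at most $4\delta$ in total.
\end{lemma}

\begin{proof}
By Assumption \ref{as:prog}(ii) at $u=0$, and since $e^{-3\Lambda}I\le tA(z)\le e^\Lambda I$, the matrix $(tA(z))^{-1/2}\Gamma\Gamma^\top(tA(z))^{-1/2}$ is within $2\delta_*$ of $I$. So $\Gamma$ is invertible, and $O=\Gamma^{-1}(tA(z))^{1/2}$ satisfies $|OO^\top-I|\le4\delta_*$. In particular its singular values lie in $[1/2,2]$. With $\chi=t/\varrho(z)\le2h_0$ we have $\Gamma=\sqrt\chi R_zO^{-1}$ and
\[
E(u)=OA_z(\sqrt\chi\,O^{-1}u)O^\top-I,\qquad\beta(u)=\sqrt\chi\,O\,b_z(\sqrt\chi\,O^{-1}u).
\]
The arguments have norm at most $2\sqrt\chi\Lambda^2\le1$. As $A_z(0)=I$, we obtain $\|E\|_\alpha+\|\beta\|_\alpha\le4\delta_*+c\Lambda^3h_0^{\alpha/2}\le\kappa$. The last claim follows from the same formulas.
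\end{proof}

The chain starts at $(0,z_0)$ and performs $J$ trials. Trial $j$ uses a fresh copy of $(B,r_1,\dots,r_{\Lambda-1})$. At a regular state put $\pi_j=w/2$, where $w$ is the weight formed with \eqref{Ebeta}.

For $\delta\in[e^{-\Lambda},\delta_*]$, a program can evaluate this expression with $A_\delta,b_\delta$ in place of $A,b$, with rounding error at most $\delta$. Let $\hat\pi_j$ be its result for $\delta=\delta_*$, clipped to $[1/3,2/3]$. Let $\pi_j^\delta$ be its result for general $\delta$, clipped to $[\hat\pi_j-1/J,\hat\pi_j+1/J]$. By Proposition \ref{prop:step} and Lemma \ref{lem:resc}, at regular states
\begin{equation}\label{pis}
|\hat\pi_j-\pi_j|\le1/J,\qquad|\pi_j^\delta-\pi_j|\le\Lambda^6\delta .
\end{equation}
At terminal states we set all three numbers to $1/2$. At the remaining states $\hat\pi_j$ and $\pi_j^\delta$ are whatever the program returns after clipping, and we define $\pi_j=\hat\pi_j$. The program never computes $\pi_j$, so it does not have to decide whether $z\in\cO$.

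Using an independent uniform variable, we accept trial $j$ with probability $\hat\pi_j$, and write $I_j$ for the indicator of acceptance. If $I_j=1$, the state moves to $(s+t,z+\Gamma B_{1+\gamma})$. Otherwise it stays. Let $\hat Z$ be the position after $J$ trials. Let $\cS$ be the event that all visited states are regular or terminal, that the last one is terminal, and that $\hat Z\in\cO$.

The error caused by the coarse coefficients is corrected by the likelihood ratio
\begin{equation}\label{LR}
\cL=\prod_{j=1}^J\Big(\frac{\pi_j}{\hat\pi_j}\Big)^{I_j}\Big(\frac{1-\pi_j}{1-\hat\pi_j}\Big)^{1-I_j}.
\end{equation}
Each factor lies in $[1-3/J,1+3/J]$, and has mean one given the past and the current copy of $(B,(r_i))$. Hence $e^{-4}\le\cL\le e^3$, and $\Q'=\cL\cdot\Q$ is a probability measure.

\begin{proposition}\label{prop:couple}
The chain under $\Q'$ can be coupled with $Z$ so that, with probability at least $1-2\zeta$, the event $\cS$ occurs and $\hat Z=Z_T$.
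\end{proposition}

\begin{proof}
Define stopping times by $\tau_0=0$ and $\tau_{k+1}=\tau_k+t(\tau_k,Z_{\tau_k})$. We follow the skeleton $(\tau_k,Z_{\tau_k})$ until it ceases to be regular. Given $\mathcal F_{\tau_k}$, the process $\Gamma^{-1}(Z_{\tau_k+tu}-Z_{\tau_k})$, $u\in[0,1]$, solves the martingale problem of $Y$ until it leaves the open ball of radius $\Lambda^2$. Well-posedness implies uniqueness for the stopped problem \cite[Theorem 4.6.1]{EK}, so the two stopped processes have the same law.

By \eqref{exit}, such an exit occurs in one of the first $n$ steps with probability at most $ne^{-\Lambda}$. Suppose that none occurs and that the event of Assumption \ref{as:loc}(ii) holds. By Lemma \ref{lem:resc} and Assumption \ref{as:loc}(i), every step that does not reach $T$ adds at least $t/(\Lambda\varrho(z))\ge h_0/(2\Lambda)$ to $\int\varrho(Z_s)^{-1}\dd s$. There can be at most $2\Lambda^2/h_0<n$ such steps. So the skeleton reaches $T$ within $n$ steps, through regular states, and ends in $\cO$.

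Under $\Q'$, each copy of $(B,(r_i))$ keeps its law given the past, and trial $j$ is accepted with probability $\pi_j\ge1/3$. Continue these trials indefinitely. The next accepted increment from a regular state, multiplied by $\Gamma^{-1}$, has law $\E[w\one\{B_{1+\gamma}\in\cdot\}]/\E w$. By Proposition \ref{prop:step} and \eqref{exit}, it can be coupled with the next increment of the skeleton with failure probability at most $2e^{-\Lambda}$. We couple the first $n$ moves successively. By the Azuma--Hoeffding inequality, fewer than $n=J/6$ of the first $J$ trials are accepted with probability at most $e^{-J/18}$.

The total failure probability is at most $\zeta+3ne^{-\Lambda}+e^{-J/18}$. This is at most $2\zeta$, because $e^{-\Lambda}\le\eps^4e^{-\Lambda/2}$.
\end{proof}

\subsection{DNN approximation of the pricing function}
The trajectory of the chain does not depend on $\delta$. We can therefore apply the multilevel estimator to the accuracy of the networks, with no time discretisation left to refine.

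\begin{theorem}\label{thm:main}
There are $\Lambda_0$ and $\mathfrak p$, depending only on $\alpha,p,a,q$, such that under Assumptions \ref{as:loc} and \ref{as:prog} the following holds. For every probability measure $\mu$ on $\cY$ there is a DNN $U_\eps$ with
\begin{itemize}
\item[(i)] $\size(U_\eps)\le\Lambda^{\mathfrak p}\,\eps^{-\max\{2,a,q\}}$,
\item[(ii)] $\|U-U_\eps\|_{L^2(\mu)}<\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step One: the estimators.} Fix $y\in\cY$. Put $M=\Lambda^{3/2}/\eps$, so that $\zeta M^2=\eps^2/\Lambda$, and let $[\,\cdot\,]$ denote clipping to $[-M,M]$. Define $F=\one_\cS[\varphi(\hat Z)]\cL$. By Proposition \ref{prop:couple} and Assumption \ref{as:prog}(iii),
\begin{equation}\label{F}
|\E F-U(y)|\le\Lambda/M+4\zeta M\le\eps/4,\qquad\E F^2\le e^3(\Lambda+2\zeta M^2)\le\Lambda^2 .
\end{equation}
Let $\cL^\delta$ be the product \eqref{LR} with $\pi_j^\delta$ in place of $\pi_j$. Because of the clipping, $0\le\cL^\delta\le e^3$ always. On $\cS$, \eqref{pis} gives $|\cL^\delta-\cL|\le3e^3J\Lambda^6\delta$. Let $F^\delta$ be the number $[\varphi_\delta(\hat Z)]\cL^\delta$, computed by a program with rounding error at most $\delta$. On $\cS$,
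\[
|F^\delta-F|\le e^3\min\{\delta\Psi(\hat Z),2M\}+3e^3J\Lambda^6\delta\min\{\Psi(\hat Z),M\}+\delta,
\]
while on its complement $|F^\delta-F|\le e^3M+1$. Using $\Q\le e^4\Q'$ and Proposition \ref{prop:couple} once more, we get
\begin{equation}\label{Fdelta}
\|F^\delta-F\|_2\le J\Lambda^7\delta+c\,\eps/\sqrt\Lambda .
\end{equation}

\emph{Step Two: the multilevel sum.} Let $k$ be minimal with $2^{-k}\Lambda\le\eps/16$. For $j\le k$ put $\delta_j=2^{-j}/(J\Lambda^7)\in[e^{-\Lambda},\delta_*]$ and $F_j=F^{\delta_j}$. Since $2^{-j}\Lambda>\eps/32$, the bounds \eqref{F} and \eqref{Fdelta} show that Lemma \ref{lem:ml} applies with $\mathcal W=\Lambda$. The resulting estimator satisfies $\|\Phi(y)-U(y)\|_2\le\eps/2$ for every $y\in\cY$. The random numbers it uses do not depend on $y$. By Fubini's theorem we can fix them so that $\|\Phi-U\|_{L^2(\mu)}\le\eps/2$.

\emph{Step Three: the network.} Once the random numbers are fixed, the points $z+\Gamma B_{s_i}$ and the update $z+(I_j\Gamma)B_{1+\gamma}$ are linear in $z$, $\Gamma$ and $I_j\Gamma$. The indicators $I_j$ and the case distinctions are threshold gates. All remaining operations are arithmetic on numbers with at most $\Lambda^c$ binary digits, as in Remark \ref{rem:arith}.

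The computation of $F^\delta$ calls $\hat\varrho$ and the coefficient programs at most $cJ\Lambda$ times, and calls $\varphi_\delta$ once. Hence $F_j$ is a program of cost at most $\Lambda^c2^{j\max\{a,q\}}$ with at most $\Lambda^c$ registers. We run the samples one after another, reusing the registers and accumulating the sum. By Lemma \ref{lem:ml}, $\Phi$ is then a program of cost at most $\Lambda^c\eps^{-\max\{2,a,q\}}$ with at most $\Lambda^c$ registers.

Lemma \ref{lem:compile} provides DNNs that satisfy (i) and converge to $\Phi$ pointwise. As $|U|\le\sqrt\Lambda$, we may clip them and $\Phi$ to $[-\sqrt\Lambda,\sqrt\Lambda]$. By dominated convergence, one of the clipped networks satisfies (ii).
\end{proof}

For the models of \cite[Theorem 2.1]{BGW} this gives the following rate, in which $l$ no longer appears.

\begin{corollary}\label{cor:lip}
Suppose Assumptions \ref{as:lip} and \ref{as:data} hold, $\Sigma^\theta(\Sigma^\theta)^\top\ge(C\bar d^p)^{-1}I$, and $\mu$ is supported in $\{|y|\le C\bar d^p\}$. For every $\lambda>0$ there are $\mathfrak C,\mathfrak p$, depending only on $\lambda,T,C,p,a,q,l$, such that for all $\eps\in(0,1/2)$ some DNN $U_\eps$ satisfies
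\[
\|U^T-U_\eps\|_{L^2(\mu)}<\eps,\qquad\size(U_\eps)\le\mathfrak C\bar d^{\mathfrak p}\eps^{-\max\{2,a,q\}-\lambda}.
\]
\end{corollary}

\begin{proof}
Again assume $\varphi(0,0)=0$. The price is Borel, being the limit of the functions $\E F_j$ from the proof of Theorem \ref{thm:lip}. Let $\cO$ be the ball of radius $\rho=c_1\bar d^{p+1}\eps^{-\lambda'}$, with $c_1\ge1$ and $\lambda'>0$ to be chosen. Take the constant time scale $\varrho=(2C\bar d^p\rho)^{-2}$, so that $R_z$ has operator norm at most $1$.

On the ball of radius $\rho+1$, the Lipschitz and supremum norms of $A=\Sigma\Sigma^\top$ and $b$, and the norm of $A^{-1}$, are polynomial in $\bar d\rho$. We obtain $A_\delta$ and the required approximation of $b$ from $\Sigma_{\delta'}\Sigma_{\delta'}^\top$ and $b_{\delta'}$, with $\delta/\delta'$ polynomial in $\bar d\rho$. We take $\Psi(z)=P(1+|z|)$. Thus all assumptions except the bound on the exit probability hold with $\alpha=1$ and $\Lambda=\lceil(2\bar d\rho)^{c_2}\rceil$, once $c_1$ is large. Here $c_2$ and the exponent in Assumption \ref{as:prog} do not depend on $c_1$ or $\lambda'$.

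The Burkholder--Davis--Gundy and Gronwall inequalities give $\E\sup_{t\le T}|Z_t|^k\le C_k\bar d^{pk}$ for every $k\ge2$. So the exit probability is at most $C_k(c_1\bar d\eps^{-\lambda'})^{-k}$. This is below $(\eps/\Lambda)^4$ if we choose first $k$ and then $c_1$ large. Theorem \ref{thm:main} with $\lambda'$ small gives the claim.
\end{proof}

\subsection{Optimality of the exponent}
The next bound places no restriction on depth or weights.

\begin{proposition}\label{prop:a}
Let $a\ge2$. For a sequence $\eps\downarrow0$ there are models and measures satisfying the hypotheses of Corollary \ref{cor:lip} with $d=r=1$, $q=l=0$ and fixed $C,p$, for which every DNN with $L^2(\mu)$-error at most $\eps$ has size at least $\eps^{-a}/(c\log(1/\eps))$. Moreover, if $\max\{a,q\}\ge2$, the exponent of $\eps^{-1}$ in Theorem \ref{thm:main} cannot be lowered.
\end{proposition}

\begin{proof}
Let $s=1/(2a)$ and $m\ge8$. Let $g:[0,1]\to\R$ be piecewise linear, with $g(0)=0$ and values $\pm m^{-s}/2$ at the points $i/m$, $1\le i\le m$. Then $|g(\theta)-g(\theta')|\le|\theta-\theta'|^s$. By Yarotsky's theorem \cite{Yarotsky}, a function on $[0,1]$ with modulus of continuity $\omega$ is approximated uniformly to within $c\,\omega(cS^{-2})$ by a DNN of constant width and size $S$. So $g$ is approximated to accuracy $\delta$ with size $c\delta^{-a}$, where $c$ does not depend on $m$ or on the signs.

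Take $\mathrm dX=(2+g(\theta))\dd W^1$, $\mathrm dV=\mathrm dW^2$ and $\varphi(x,K)=|x|$. Under $\mu$, let $\theta$ be uniform on the $m$ points and let the other inputs vanish. The price is $(2+g(\theta))\sqrt{2T/\pi}$. Put $\eps=m^{-s}\sqrt{2T/\pi}/16$. The Gilbert--Varshamov bound gives $2^{m/8}$ choices of signs whose prices are pairwise at least $4\eps$ apart. By Lemma \ref{lem:count}, one of them requires size at least $\sqrt m/(c\log m)$, which is the first claim.

These models also satisfy Assumptions \ref{as:loc} and \ref{as:prog} with $\cO=\R^2$, $\varrho=1$ and $\Lambda$ of order $\log(1/\eps)$. So the exponent in Theorem \ref{thm:main} is at least $a$. For $q\ge2$, the same argument with constant coefficients, $s=1/(2q)$ and $\varphi(x,K)=g(K)$ shows that it is at least $q$.
\end{proof}

\section{Deep Calibration of the Cross-Correlated Heston Model without Truncation}\label{sec:heston}
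We apply Theorem \ref{thm:main} to the model of \cite[Section 3]{BGW}. For independent Brownian motions $\tilde W^0,\dots,\tilde W^d,\tilde B^1,\dots,\tilde B^d$ and $i=1,\dots,d$, let
\begin{align*}
\mathrm dX^i&=X^i\sqrt{V^i}\dd\bar W^i,&\bar W^i&=\rho_{X,i}\tilde W^0+(1-\rho_{X,i}^2)^{1/2}\tilde W^i,\\
\mathrm dV^i&=\kappa_i(\bar v_i-V^i)\dd t+\nu_i\sqrt{V^i}\dd\bar B^i,&\bar B^i&=\rho_{V,i}\bar W^i+(1-\rho_{V,i}^2)^{1/2}\tilde B^i.
\end{align*}

\begin{assumption}\label{as:heston}
On $\cY$, each vector $(x_i,v_i,\kappa_i,\bar v_i,\nu_i,\rho_{X,i},\rho_{V,i})$ lies in a fixed compact subset of $(0,\infty)^5\times(-1,1)^2$ on which $2\kappa_i\bar v_i>\nu_i^2$, and $N\le Cd$. For $\delta\in(0,1]$ there are DNNs $\varphi_\delta$ of size at most $Cd^p\delta^{-q}$ with $|\varphi-\varphi_\delta|\le\delta\Psi$, where $\Psi\ge|\varphi|$ and $\E[\Psi(X_T,K)^2]\le Cd^p$ on $\cY$.
\end{assumption}

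For example, basket puts with fixed nonnegative weights and bounded strikes satisfy the condition on the payoff with $q=0$.

\begin{corollary}
Under Assumption \ref{as:heston} there are $\mathfrak C,\mathfrak p$ such that for every $d$, every probability measure $\mu$ on $\cY$ and every $\eps\in(0,1/2)$, some DNN of size at most $\mathfrak C(d\log(1/\eps))^{\mathfrak p}\eps^{-\max\{2,q\}}$ approximates $\E[\varphi(X_T,K)]$ in $L^2(\mu)$ with error less than $\eps$.
\end{corollary}

\begin{proof}
Here $c$ depends only on $T$ and the constants of Assumption \ref{as:heston}. Let $\bar\nu$ bound the $\nu_i$, let $\ell=c_1\log(d/\eps)$ with $c_1$ large, and put
\[
\cO=\{e^{-\ell}\le v_i\le\ell,\ |\log x_i|\le(T+2)\ell\text{ for all }i\},\qquad
\varrho=\hat\varrho=\frac{\min(1,v_1,\dots,v_d)}{4\ell(1+\bar\nu^2)}.
\]
\emph{Step One: local structure.} We have $A(z)=S(z)\mathcal CS(z)$, where $S(z)$ is diagonal with entries $x_i\sqrt{v_i}$ and $\nu_i\sqrt{v_i}$, and $\mathcal C$ is the correlation matrix of $(\bar W,\bar B)$. If $\bar\rho<1$ bounds the moduli of the correlation parameters, then $\frac13(1-\bar\rho^2)I\le\mathcal C\le2dI$. Also $R_z=\sqrt\varrho\,S(z)\mathcal C^{1/2}Q$ for an orthogonal matrix $Q$.

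The rows of $\mathcal C^{1/2}$ are unit vectors. Hence each coordinate of $z'=z+R_zu$ differs from that of $z$ by a relative amount of at most $|u|/2$. For $|u|\le1$ it follows that $\varrho(z')\le2\varrho(z)$. It also follows that the entries of $S(z)^{-1}S(z')$ and of $\sqrt{\varrho(z)}\,S(z)^{-1}b(z')$ are bounded by $c\ell$ and are $c\ell$-Lipschitz in $u$. This proves Assumption \ref{as:loc}(i) with $\alpha=1$ and $\Lambda=\lceil(d\ell)^c\rceil$. The coefficients are built from products and square roots, so Remark \ref{rem:arith} gives Assumption \ref{as:prog} with $a=0$.

\emph{Step Two: localisation.} Drop the index $i$, and put $\lambda=2\kappa/\nu^2$ and $k=\kappa\bar v/\nu^2-1/2$. Both numbers range over compact subsets of $(0,\infty)$. The Feller condition keeps $V$ positive. By It\^o's formula,
\[
e^{\lambda V_t-\lambda\kappa\bar vt},\qquad
V_t^{-k}\exp\Big(-k\kappa t+\frac{k^2\nu^2}2\int_0^t\frac{\mathrm ds}{V_s}\Big),\qquad
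X_t,\qquad X_t^{-1}\exp\Big(-\int_0^tV_s\dd s\Big)
\]
are positive local martingales. By the maximal inequality, outside an event of probability $cde^{-\ell/c}$ we have, for all assets and all $t\le T$,
\[
V_t\le\ell,\qquad V_t^{-k}\exp\Big(\frac{k^2\nu^2}2\int_0^t\frac{\mathrm ds}{V_s}\Big)\le e^{k\ell},\qquad e^{-(T+1)\ell}\le\frac{X_t}{X_0}\le e^\ell .
\]
Then $Z$ stays in $\cO$ and $\int_0^TV_s^{-1}\dd s\le c\ell$, so that $\int_0^T\varrho(Z_s)^{-1}\dd s\le cd\ell^2\le\Lambda$. For large $c_1$ the exceptional probability is below $(\eps/\Lambda)^4$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BK} V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20 (2019).
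\bibitem{BS} C. Bayer and B. Stemper. Deep calibration of rough stochastic volatility models. arXiv:1810.03399.
\bibitem{BR} A. Beskos and G. Roberts. Exact simulation of diffusions. \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{BGW} F. Biagini, L. Gonon and N. Walter. Approximation rates for deep calibration of (rough) stochastic volatility models. arXiv:2309.14784, version of September 2023.
\bibitem{BJL} J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{BZ} J. Blanchet and F. Zhang. Exact simulation for multivariate It\^o diffusions. \emph{Adv. Appl. Probab.} 52 (2020).
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{DR} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probab. Theory Related Fields} 158 (2014).
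\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{EK} S. Ethier and T. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16 (2010).
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).
\bibitem{GGJKS} L. Gonon, P. Grohs, A. Jentzen, D. Kofler and D. \v Si\v ska. Uniform error estimates for artificial neural network approximations for heat equations. \emph{IMA J. Numer. Anal.} 42 (2022).
\bibitem{GS} L. Gonon and C. Schwab. Deep ReLU neural networks overcome the curse of dimensionality for partial integrodifferential equations. arXiv:2102.11707.
\bibitem{GHJW} P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).
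\bibitem{Heinrich} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001.
\bibitem{HTT} P. Henry-Labord\`ere, X. Tan and N. Touzi. Unbiased simulation of stochastic differential equations. \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{HMT} B. Horvath, A. Muguruza and M. Tomas. Deep learning volatility. \emph{Quant. Finance} 21 (2021).
\bibitem{Jacot} A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method. arXiv:2603.24594.
\bibitem{RZ} C. Reisinger and Y. Zhang. Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems. \emph{Anal. Appl.} 18 (2020).
\bibitem{SL} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{SV} D. Stroock and S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
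\bibitem{XG} Y. Xia and M. Giles. Multilevel path simulation for jump-diffusion SDEs. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2010}, Springer, 2012.
\bibitem{Yarotsky} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\end{thebibliography}

\appendix
\section{Appendix: Deep Neural Networks and Programs}\label{app}
As in \cite{BGW}, a DNN is a composition of affine maps alternating with the componentwise ReLU function $u\mapsto u^+$. Its size is the number of nonzero weights and biases, and its depth is the number of layers. Since $u=u^+-(-u)^+$, carrying a number through a layer costs a bounded number of weights. For the same reason, any number of DNNs can be concatenated into one whose size is at most four times the sum of their sizes. Minima, maxima, absolute values and clipping are exact DNNs.

A \emph{program} has finitely many real registers, which initially hold the input and zeros, and a fixed finite list of instructions. An instruction either overwrites some registers with the output of a DNN applied to the registers, or overwrites one register $u$ with $\one\{u\ge0\}$. Designated registers hold the output. The \emph{cost} is the number of instructions plus the total size of their DNNs.

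\begin{lemma}\label{lem:compile}
For a program with $R$ registers and cost $S$ there are DNNs $\Phi_k$, $k\in\mathbb N$, of size at most $cRS$, with $c$ absolute, such that for each input $y$ the value $\Phi_k(y)$ equals the output of the program for all large $k$.
\end{lemma}

\begin{proof}
Replace each threshold by $(ku+1)^+-(ku)^+$, which equals $\one\{u\ge0\}$ unless $-1/k<u<0$. By induction over the instructions, for a fixed input all registers are correct once $k$ is large. A DNN of size $s$ either has at most $s$ affine layers, or is constant and can be replaced by a bias. Carrying the other registers alongside it therefore gives a block of size at most $cR(s+1)$. Concatenate these blocks.
\end{proof}

\begin{remark}\label{rem:arith}
A program can clip a real number and extract $m$ of its binary digits with $O(m)$ comparisons and subtractions. It can simulate a Boolean circuit at constant cost per gate, and convert digits back to a real number by a linear map. It can multiply $u\in[-M,M]$ by a bit $i$ exactly, as $(u-M(1-i))^+-(-u-M(1-i))^+$.

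So every computation that takes time polynomial in $\Lambda$ on inputs with polynomially many digits is a program with polynomial cost and polynomially many registers. This covers sums, products, quotients and square roots. Through exact Gaussian elimination it also covers inverses and Cholesky factors. When the arguments, their number of factors, and the inverses that occur are bounded by $e^{\Lambda^c}$, $\Lambda^c$ and $e^{\Lambda^c}$ respectively, polynomially many digits give the accuracy $e^{-\Lambda^2}$. These bounds hold at regular states in Section \ref{sec:ell}. On all other inputs the circuit still returns a bounded value.
\end{remark}

\end{document}
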